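\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pg}{\pi^{\mathrm{greedy}}}
\newcommand{\pe}{\pi^{\mathrm{enhanced}}}

\title{One Potential Suffices: A Short Analysis of Greedy\\
Adaptive Discount Allocation in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Tang and Yuan (2016)
on adaptive discount allocation. A firm with budget $B$ offers discounts of at
most $d_{\max}$, one at a time. It pays only for accepted offers, and it observes
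the whole independent cascade that each acceptance starts. The theorem says that
the greedy policy reaches at least a $1-e^{-(B-d_{\max})/B}$ fraction of the
optimal expected cascade. The existing proof passes to a relaxed problem and then
calls on the theory of adaptive submodularity with item costs. We show directly
that one quantity does not increase in expectation along the greedy run: the gap
to the optimal policy, multiplied by a capped exponential of the money spent. The
proof is self-contained. When $d_{\max}\le B$, its two lemmas also give the ratio
$p/(2p+1)$ for the enhanced greedy policy, in place of $p(1-1/e)/2$, where $p$ is
the probability that the most influential user accepts $d_{\max}$.
\end{abstract}

\section{Introduction}

A discount given to one member of a social network can win many customers, since
her purchase may spread to her friends and to theirs. Suppose that a firm makes
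such offers one by one, pays nothing for a refusal, and watches each cascade before
it moves again. A natural policy is always to make the affordable offer that would
bring the most new customers per dollar. \citet{TY16} proved that this greedy
policy satisfies
\begin{equation}\label{eq:main}
f(\pg)\ \ge\ \bigl(1-e^{-(B-d_{\max})/B}\bigr)\,f(\pi^*)
\end{equation}
under the independent cascade model. Here $f$ is the expected cascade, $\pi^*$ is
the best adaptive policy, $B$ is the budget and $d_{\max}$ is the largest discount.
This is their main theorem (Theorem~3 there). How much machinery does it need?

Without randomness the argument is classical. A greedy purchase of cost $d$ shrinks
the gap to the optimum by a factor $1-d/B$, and one multiplies these factors. For an
adaptive policy the sequence of costs is random and is correlated with the gap,
which can even be negative, so the product cannot be taken out of the expectation.
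The known remedy treats money as time, cuts all runs at a common instant, and
completes the interrupted purchase at random. We leave the run as it is and give
the gap a weight. If $c$ has been spent, the weight is
\[
\min\bigl\{1,\ e^{(c-B+d_{\max})/B}\bigr\}.
\]
The expected gain of each purchase pays for the rise in the weight. Because of the
cap, every run that runs short of money ends with the same weight, namely $1$.

\begin{itemize}
\item For the greedy policy, we prove \eqref{eq:main} from two short lemmas and a
one-step estimate of the weighted gap (Theorem~\ref{thm:main}). Discounts may be any
positive reals. The users' responses may have any joint distribution independent of
the diffusion, and $\pi^*$ may know them in advance.
\item For the enhanced greedy policy, which requires $d_{\max}\le B$, the same
lemmas give the ratio $p/(2p+1)$, where $p$ is the probability that the most
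influential user accepts $d_{\max}$ (Theorem~\ref{thm:enh}). This implies the ratio
$p(1-e^{-1})/2$ of \citet[Theorem~4]{TY16}.
\end{itemize}

No outside result is used. The proof needs no relaxed policy, no equivalence between
two runs, no coupling of posterior distributions, and no virtual time or randomized
truncation. Tang and Yuan also have a separate theorem on non-adaptive allocation,
which we do not treat.

\section{Related Work}

Earlier work falls under two topics. The first is non-adaptive optimization.
\citet{KKT03} analyzed the independent cascade model by drawing the live edges in
advance, and we use that description. The analysis of the benefit-to-cost greedy rule
goes back to \citet{W82} and \citet{KMN99}. Multiplying the gap by an exponential is
the usual integrating factor for such recurrences; \citet{D22} develops this as a
Lyapunov method for submodular maximization.

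The second topic is adaptive optimization, where the closest work is that of
\citet{GK11}. \citet{TY16} condition on the users' responses, define a relaxed greedy
policy that knows each user's lowest acceptable discount, and prove by induction that
it chooses the same seeds as the real one. They then apply Golovin and Krause's theorem
for items with costs. That step rests on four more ingredients: a coupling proof that
the cascade is adaptive submodular, a lemma on concatenated policies, a data-dependent
bound on the optimum, and a recurrence for randomly truncated policies. \citet{YT17}
obtain the factor in \eqref{eq:main} for known costs, within a more general feedback
model, again through virtual time and randomized truncation. \citet{P20} handles
stochastic costs by a differential inequality for a continuous reward process.

We keep two ideas from these papers. Conditioning on the responses is due to Tang and
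Yuan. Lemma~\ref{lem:gap} is the form that Golovin and Krause's data-dependent bound
takes for cascades, and we prove it directly. Our contribution is the rest of the route:
Lemma~\ref{lem:step} replaces the relaxed problem and the equivalence of runs, and the
capped weight replaces the treatment of costs as time. For the enhanced policy we use
the familiar estimate of the optimum by twice the greedy value plus the best single
item. \citet{AFLLR20} use accounting of this kind, also for adaptive policies, and
record the factor $3$ for monotone objectives. We claim no new idea in that part.

\section{Network Model and Diffusion Process}

Let $G=(V,E)$ be a finite directed graph of users. Let $\mathcal D$ be a finite set of
positive discounts with largest element $d_{\max}$, and let
$\mathcal H=V\times\mathcal D$ be the set of \emph{pairs} $\langle v,d\rangle$. The two
stages of a cascade are governed by two independent random objects.

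\begin{itemize}
\item \textbf{Seeding stage:} The \emph{seeding realization} $\phi$ specifies which
pairs are \emph{valid}. A user $v$ who is offered $d$ accepts, and becomes a
\emph{seed}, exactly when $\langle v,d\rangle$ is valid. This has probability $p_v(d)$.
Tang and Yuan assume that a user who accepts a discount would accept any larger one; we
allow any distribution of $\phi$.
\item \textbf{Diffusion stage:} The \emph{diffusion realization} $\psi$ makes each edge
$(u,v)$ \emph{live} independently with probability $p_{uv}$. A seed $v$ influences the
set $R(v)$ of users reachable from her by live paths, herself included. We write
$I(\{v\})=\E|R(v)|$.
\end{itemize}

For $A\subseteq V$, let $\Delta(v|A)$ be the expected number of users reachable from $v$
by live paths in the induced graph $G[V\setminus A]$. It is $0$ if $v\in A$ and at least
$1$ otherwise. Deleting users creates no paths, so
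\begin{equation}\label{eq:mono}
\Delta(v|A')\le\Delta(v|A)\le I(\{v\})\qquad\text{for }A\subseteq A'.
\end{equation}

\begin{definition}[Exposed Set]
An event $\mathcal E$ \emph{exposes} $A\subseteq V$ if it depends only on the states of
edges with tail in $A$, and on $\mathcal E$ no live edge leads from $A$ to
$V\setminus A$.
\end{definition}

If two events expose $A$ and $A'$, then their intersection exposes $A\cup A'$. We
condition only on events of positive probability.

\begin{claim}\label{cl:fresh}
If $\mathcal E$ exposes $A$, then
$\E\bigl[\,|R(v)\setminus A|\bigm|\mathcal E\bigr]=\Delta(v|A)$ for every user $v$.
\end{claim}

\begin{proof}
On $\mathcal E$, a live path that meets $A$ stays in $A$. So $R(v)\setminus A$ is the set
reachable from $v$ by live paths in $G[V\setminus A]$, and the edges of that graph are
independent of $\mathcal E$.
\end{proof}

\section{Problem Formulation}

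To \emph{probe} $\langle v,d\rangle$ is to offer $d$ to $v$. A rejected probe costs
nothing. An accepted probe costs $d$, influences $R(v)$, and reveals the states of all
edges with tail in $R(v)$.

\begin{definition}[Adaptive Policy]
A \emph{history} is the list of probes made so far, with their answers and the edge
states revealed. An \emph{adaptive policy} $\pi$ assigns to each history either a next
probe or the decision to halt.
\end{definition}

Let $f(\pi)$ be the expected number of users that $\pi$ influences, and let $f(\pi|\phi)$
be this expectation given $\phi$. For a budget $B>0$, the problem is the following.
\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}
\textbf{Adaptive discount allocation:} \emph{Maximize $f(\pi)$}\\
\textbf{subject to:} $\pi$ spends at most $B$ under every $\langle\phi,\psi\rangle$.
\end{minipage}}
\end{center}
We take policies to be deterministic. A bound against every deterministic policy extends
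to randomized ones by averaging over their coins.

\begin{claim}\label{cl:hist}
Fix $\phi$ and a policy. The event that its run begins with a given history exposes the
set $A$ influenced in that history. The history also determines the next probe, if any,
and its answer.
\end{claim}

\begin{proof}
The history records the states of exactly the edges with tail in $A$, and any $\psi$ with
these states reproduces it probe by probe. No live edge leaves $A$, which is a union of
sets $R(v)$. The policy determines the next probe, and $\phi$ determines the answer.
\end{proof}

\section{Adaptive Discount Allocation Problem}

\subsection{Greedy Policy}

\subsubsection{Policy Description}

Algorithm~\ref{alg:greedy} is the greedy policy of \citet{TY16}. It keeps the influenced
set $A$, the amount spent $c$, and a list of pairs. A pair is \emph{affordable} if its
discount is at most $B-c$. Ties are broken by any fixed rule. Every probe shortens the
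list, so there are at most $N=|\mathcal H|$ probes.

\begin{algorithm}[ht]
\caption{Greedy Policy $\pg$}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $A\leftarrow\emptyset$; $c\leftarrow0$; put all of $\mathcal H$ on the list
\WHILE{the list contains an affordable pair}
\STATE probe an affordable pair $\langle v,d\rangle$ on the list that maximizes
$\Delta(v|A)/d$
\IF{$v$ accepts}
\STATE $A\leftarrow A\cup R(v)$; $c\leftarrow c+d$; delete all pairs of $v$ from the list
\ELSE
\STATE delete $\langle v,d\rangle$ from the list
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsubsection{Performance Analysis}

Fix $\phi$, so that all expectations are over $\psi$. Let $\pi^*$ be any feasible policy;
it may be chosen with knowledge of $\phi$. Run $\pg$ and $\pi^*$ separately on the same
$\psi$, and let $X$ be the set that $\pi^*$ influences. For $0\le t\le N$, let $A_t$ and
$c_t$ be the values of $A$ and $c$ after $t$ greedy probes, and let $\E_t$ denote
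expectation given the greedy history at that point. All of these stay unchanged once the
policy halts. Define
\[
\rho_t=\max\bigl\{\Delta(v|A_t)/d:\ \langle v,d\rangle\text{ is valid}\bigr\},
\]
with $\rho_t=0$ if no pair is valid. The two lemmas say that the greedy policy earns at
least $\rho_t$ per dollar while it can afford to, and that $\pi^*$ adds at most $\rho_t$
per dollar to $A_t$.

\begin{lemma}\label{lem:step}
If $\rho_t>0$ is attained by an affordable valid pair, then $\pg$ makes a $(t+1)$-th
probe, and
\begin{equation}\label{eq:step}
\E_t\bigl[\,|A_{t+1}|-|A_t|\,\bigr]\ \ge\ \rho_t\,(c_{t+1}-c_t).
\end{equation}
\end{lemma}

\begin{proof}
That pair has not been rejected, because it is valid. Its user is not a seed, because
$\rho_t>0$. Hence it is still on the list, and the policy probes some
$\langle v,d\rangle$ with $\Delta(v|A_t)\ge\rho_t d$. If this probe is rejected, both
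sides of \eqref{eq:step} are $0$. If it is accepted, they are $\Delta(v|A_t)$ and
$\rho_t d$, by Claims~\ref{cl:fresh} and~\ref{cl:hist}.
\end{proof}

Inequality \eqref{eq:step} also holds, trivially, when $\rho_t=0$.

\begin{lemma}\label{lem:gap}
For every $t$, we have $\E_t\bigl[\,|X|-|A_t|\,\bigr]\le B\rho_t$.
\end{lemma}

\begin{proof}
Let $\langle v_j,d_j\rangle$ be the probe by which $\pi^*$ obtains its $j$-th seed, and
let $X_j$ be the set that $\pi^*$ has influenced just before it. Then
\[
|X|-|A_t|\ \le\ |X\setminus A_t|\ =\ \sum_{j=1}^{|V|}
\bigl|R(v_j)\setminus(A_t\cup X_j)\bigr|,
\]
where the $j$-th term and $d_j$ are $0$ if there is no $j$-th seed. Condition on the
greedy history at $t$ and on the history of $\pi^*$ just before this probe. By
Claim~\ref{cl:hist}, these determine $v_j$ and $d_j$, and together they expose
$A_t\cup X_j$. By Claim~\ref{cl:fresh}, \eqref{eq:mono} and the validity of
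$\langle v_j,d_j\rangle$, the $j$-th term has conditional expectation
\[
\Delta(v_j|A_t\cup X_j)\ \le\ \Delta(v_j|A_t)\ \le\ \rho_t d_j .
\]
Now take $\E_t$, sum over $j$, and use $\sum_j d_j\le B$.
\end{proof}

\begin{theorem}\label{thm:main}
For every seeding realization $\phi$ and every feasible policy $\pi^*$,
\[
f(\pg|\phi)\ \ge\ \bigl(1-e^{-(B-d_{\max})/B}\bigr)\,f(\pi^*|\phi).
\]
Averaging over $\phi$ gives \eqref{eq:main}.
\end{theorem}

\begin{proof}
Put $L=B-d_{\max}$. We may assume $L>0$, since otherwise the factor is at most $0$. Define
\[
w_t=\min\bigl\{1,\ e^{(c_t-L)/B}\bigr\},\qquad P_t=w_t\,\bigl(|X|-|A_t|\bigr).
\]
We first show that $\E P_{t+1}\le\E P_t$ for $t<N$. We have
\[
P_{t+1}-P_t=(w_{t+1}-w_t)\bigl(|X|-|A_t|\bigr)-w_{t+1}\bigl(|A_{t+1}|-|A_t|\bigr).
\]
If $c_t\ge L$, both weights equal $1$, so this is at most $0$. If $c_t<L$, every pair is
affordable, so \eqref{eq:step} holds. The history at $t$ determines
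$\delta=c_{t+1}-c_t$ and $w_{t+1}$, by Claim~\ref{cl:hist}. Since
$w_t\ge e^{-\delta/B}w_{t+1}\ge(1-\delta/B)w_{t+1}$, we have
$0\le w_{t+1}-w_t\le w_{t+1}\delta/B$. Lemma~\ref{lem:gap} and \eqref{eq:step} now give
\[
\E_t[P_{t+1}-P_t]\ \le\ \frac{w_{t+1}\delta}{B}\cdot B\rho_t-w_{t+1}\cdot\rho_t\delta\ =\ 0 .
\]

Next, $|X|-|A_N|\le P_N$. If $c_N\ge L$, this is an equality. If $c_N<L$, the policy has
halted with every pair affordable, so $\rho_N=0$ by Lemma~\ref{lem:step}. Then $A_N$
contains every user with a valid pair, and hence contains $X$. Thus $|X|-|A_N|\le0$, and
multiplying by $w_N\le1$ cannot decrease it. Altogether,
\[
f(\pi^*|\phi)-f(\pg|\phi)\ \le\ \E P_N\ \le\ \E P_0\ =\ e^{-L/B}f(\pi^*|\phi).\qedhere
\]
\end{proof}

The factor cannot be raised when $B/d_{\max}$ is a positive integer $k$. This follows from
a variant of the standard bad example for greedy coverage. For an integer $q\ge2$, let
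$B=k$, $\mathcal D=\{1/q,1\}$ and $m=(k-1)q+1$. Let
$W=\{1,\dots,k\}\times\{1,\dots,kq\}^m$ be a set of users $x=(x_0,\dots,x_m)$ who reject
every offer. Add $k$ expensive users who accept only $1$, the $i$-th having an edge to
every $x$ with $x_0=i$. Add $m$ cheap users who accept both discounts, the $j$-th having an
edge to every $x$ with $x_j=1$. All edges are live with probability $1$. Suppose that only
cheap users have been seeded and $r$ users of $W$ remain uninfluenced. An unused cheap user
then has ratio $q+r/k$ at discount $1/q$, and an expensive user has ratio $1+r/k$ at
discount $1$. So the greedy policy buys all the cheap users, after which it cannot afford
an expensive one. It influences $m+|W|\bigl(1-(1-\frac1{kq})^m\bigr)$ users, whereas the
expensive users together influence $k+|W|$. The quotient tends to $1-e^{-(k-1)/k}$ as
$q\to\infty$.

\subsection{Enhanced Greedy Policy}

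For $k=1$ this limit is $0$. To cover such cases, \citet{TY16} add a second candidate.
Assume $d_{\max}\le B$, and let $v^*$ maximize $I(\{v\})$. The enhanced policy $\pe$ either
runs $\pg$ or makes the single offer $\langle v^*,d_{\max}\rangle$, whichever has the larger
expected cascade.

\begin{theorem}\label{thm:enh}
Assume $d_{\max}\le B$ and let $p=p_{v^*}(d_{\max})$. For every feasible policy $\pi^*$,
\[
f(\pe)\ \ge\ \frac{p}{2p+1}\,f(\pi^*)\ \ge\ p\cdot\frac{1-e^{-1}}{2}\,f(\pi^*).
\]
\end{theorem}

\begin{proof}
Fix $\phi$ and put $M=I(\{v^*\})$. Suppose that $(B-c_t)\rho_t>M$. A valid pair
$\langle v,d\rangle$ attaining $\rho_t$ has $d\rho_t=\Delta(v|A_t)\le M$, so it is affordable
and Lemma~\ref{lem:step} applies. In particular $t<N$. Hence there is a first time
$\tau\le N$ with $(B-c_\tau)\rho_\tau\le M$, and \eqref{eq:step} holds for all $t<\tau$. The
history at $t$ determines whether $\tau>t$ and whether $\tau=t$. By \eqref{eq:mono}, $\rho_t$
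is nonincreasing, so
\[
\E|A_\tau|\ \ge\ \E\sum_{t<\tau}\rho_t(c_{t+1}-c_t)\ \ge\ \E[\rho_\tau c_\tau].
\]
Applying Lemma~\ref{lem:gap} on each event $\{\tau=t\}$, we get
\[
\E|X|\ \le\ \E\bigl[\,|A_\tau|+\rho_\tau c_\tau+(B-c_\tau)\rho_\tau\bigr]\ \le\ 2\,\E|A_N|+M .
\]
Average over $\phi$ and multiply by $p$. Since $f(\pe)=\max\{f(\pg),pM\}$,
\[
p\,f(\pi^*)\ \le\ 2p\,f(\pg)+pM\ \le\ (2p+1)\,f(\pe).
\]
Finally, $1/(2p+1)\ge1/3>(1-e^{-1})/2$, because $e<3$.
\end{proof}

\begin{corollary}
If $d_{\max}\le B$ and $p_{v^*}(d_{\max})=1$, then $f(\pe)\ge f(\pi^*)/3$ for every feasible
policy $\pi^*$.
\end{corollary}

\end{document}
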